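\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\title{Barter Exchange beyond Friends' Friends:\\ Limits of Randomized Mechanisms in a Large Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a barter exchange that grows by invitation, no mechanism is incentive compatible, individually rational and always Pareto optimal. We ask whether a randomized mechanism can be Pareto optimal at least some of the time. We consider individually rational mechanisms that are incentive compatible on all undirected networks, and guarantees that hold whichever members of a larger population form the market. For lotteries over deterministic incentive compatible mechanisms and an infinite population, we determine exactly the networks on which a positive probability of Pareto optimality can be guaranteed: every agent at distance at least three from the organizer must be adjacent to all other agents at distance at least two. In the same setting, the loss also occurs on average. On a line of $n$ agents who accept each good independently with probability $K/n$, at most $e^{4K}/4$ agents can be guaranteed to trade in expectation, against $n-O(n/\sqrt K)$ under Top Trading Cycles. If incentive compatibility is required only in expectation, the guaranteed probability of Pareto optimality is still exponentially small in $n$ on networks of bounded degree, once the population has $4n$ members.
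\end{abstract}

\section{Introduction}

A swap market is useful only if enough people take part, and a cheap way to recruit them is to let participants invite their friends. Suppose that an organizer invites agent $1$, who invites $2$, who invites $3$, who invites $4$. Agent $1$ wants the good of $4$, agent $4$ wants the good of $2$, agent $2$ wants the good of $3$, and agent $3$ wants the good of $1$. Nobody wants anything else. There is no competition in this market, and a single exchange gives everyone her first choice. One would expect a mechanism that encourages invitations to be able to carry it out, at least occasionally.

We show that it cannot. Consider a mechanism that is defined for an infinite population, ignores the identities of the agents, and is individually rational (IR) and incentive compatible (IC) for every outcome of its coin flips. Such a mechanism carries out this exchange with probability zero. The obstacle comes from larger networks, of which the agents might be showing only a part.

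More generally, we study the probability of Pareto optimality that an IR mechanism can guarantee on a given network, whoever occupies its positions. The mechanism may be designed for that network, but it must be IC on all undirected networks. We call a network \emph{deep} if it has two distinct non-adjacent agents, one at distance at least three from the organizer and the other at distance at least two. Otherwise it is \emph{shallow}. We prove three results.
\begin{itemize}
\item For lotteries over deterministic IC mechanisms and an infinite population, a positive probability can be guaranteed if and only if the network is shallow (Theorem~\ref{thm:zero} and Corollary~\ref{cor:main}). On a deep network, no positive probability of any trade can be guaranteed, even at a profile where everyone could have her first choice.
\item For mechanisms that are only IC in expectation, and a population of at least $4n$, the guarantee on an $n$-agent network is exponentially small in its depth. If degrees are bounded, it is exponentially small in $n$ (Theorem~\ref{thm:exp}).
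\item Suppose that $n$ agents on a line accept each other's goods independently with probability $K/n$. In a sufficiently large population, lotteries over deterministic IC mechanisms cannot guarantee that more than $e^{4K}/4$ agents trade in expectation (Theorem~\ref{thm:random}). Without invitation incentives, all but $O(n/\sqrt K)$ agents can trade.
\end{itemize}

The underlying exchange problem is the housing market of \citet{ss}. There the Top Trading Cycle (TTC) algorithm is strategy-proof \citep{roth}, and it is the only deterministic strategy-proof rule that is IR and Pareto optimal \citep{ma}. Invitation incentives were introduced for auctions by \citet{li}. \citet{zheng} brought them to barter exchange. Their Theorem~1, which is the result we strengthen, says that IC and Pareto optimality are incompatible. Its proof considers only matchings in which nobody is worse off than with her own good, and \citet{kawasaki} and \citet{yang} prove three-agent versions with IR as an explicit hypothesis. \citet{zhang} describe kinds of competition that break IC on trees. \citet{song} extend the impossibility to optimality and stability within groups that are one edge short of a clique. These papers also propose mechanisms that restrict the cycles of TTC.

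Each of these impossibility proofs shows that a deterministic mechanism fails at one of a few profiles on one small network. For a lottery, this gives only a constant upper bound on the probability of success. In fact the usual counterexample, a line of three agents, is shallow, so a positive guarantee is possible there. We know of no earlier result that excludes every positive guarantee, identifies the networks on which this happens, or bounds all such mechanisms in a random market.

Several of our tools are standard. We shorten preference lists as in \citet{ma}, and we combine incentive constraints across a few instances, as \citet{ashlagi} do for randomized kidney exchange. The random labels in our mechanism are in the spirit of color-coding \citep{ayz}. The main new step is an inequality for four overlapping copies of a market (Lemma~\ref{lem:four}).

\section{The Model}

We follow the model of \citet{zheng}, with the classical notion of IR, and we allow randomization. There is a finite or countable \emph{population} of people, and each person $i$ owns one good $g_i$. A \emph{network} is a finite connected undirected graph whose vertices are an organizer $o$ and some of these people, called agents. The type of agent $i$ consists of her set $r_i$ of neighbors and a strict preference $\succ_i$ over goods. She \emph{accepts} $g_j$ if $g_j\succ_i g_i$, and she \emph{trades} if she receives a good other than $g_i$.

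Each agent reports a preference and invites a subset $r_i'\subseteq r_i$. The organizer invites all his neighbors. An agent is \emph{present} if a chain of invitations leads from $o$ to her. A \emph{mechanism} sees who is present, whom they invite, and how they rank the goods that are present. It returns a possibly random matching, which is a bijection between the present agents and their goods. Absent agents keep their goods.

\begin{Def}[Pareto Optimality]
A matching is \emph{Pareto optimal} if no other matching is weakly better for all agents and strictly better for one.
\end{Def}

\begin{Def}[Individual Rationality]
A mechanism is \emph{IR} if every agent always receives her own good or a good that she reports as acceptable.
\end{Def}

\begin{Def}[Incentive Compatibility]
A mechanism is \emph{IC in expectation} if the following holds for every network, agent $i$, preference $\succ_i$ and good $g$, and all reports of the other agents. Reporting $\succ_i$ and inviting all of $r_i$ maximizes the probability that $i$ receives a good that she weakly prefers to $g$. A deterministic mechanism with this property is called \emph{IC}. A mechanism is \emph{universally IC} if it is a lottery, independent of the reports, over deterministic IC mechanisms.
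\end{Def}

Universal IC implies IC in expectation. We often use the following consequence of the latter. If an agent invites all her neighbors, and two preferences put the same set of goods on top, then she receives a good from this set with the same probability under both.

To state guarantees, we separate a network from the people who occupy it. A \emph{market} is a network whose agents are abstract positions, together with a preference profile. A \emph{naming} assigns distinct people to the positions. A guarantee for a network must hold for all namings when everyone reports truthfully. A mechanism is \emph{anonymous} if the distribution of its outcome, described by positions, never depends on the naming. We do not assume anonymity.

\section{TTC in Social Networks}

In TTC, every remaining agent points to the owner of her favorite remaining good. The agents on a cycle receive the goods they point to and leave, and this repeats until nobody remains. The result is IR and Pareto optimal.

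TTC shows why the population must be larger than the market. If the population has exactly $n$ members, we can run TTC when all of them are present and forbid trade otherwise. Withholding an invitation then changes nothing or cancels all trade, so this rule is IC, and it is Pareto optimal on every $n$-agent network. It is of no use to an organizer who does not know how many people can be reached.

TTC is also our benchmark for random markets. In a \emph{$K$-random market} with $n$ agents, where $0<K\le n$, each agent accepts each other agent's good independently with probability $K/n$. Subject to this, her ranking is uniformly random.

\begin{prop}\label{prop:ttc}
In a $K$-random market, the expected number of agents who do not trade under TTC is at most $4n/\sqrt K+3$.
\end{prop}

\begin{proof}
Remove the cycles one at a time. An agent who keeps her good accepts no good that leaves later. Let $s=\lceil 2n/\sqrt K\rceil$. If at least $2s$ agents keep their goods, then there are two disjoint sets of $s$ agents such that nobody in the first accepts a good from the second. This has probability at most $4^ne^{-Ks^2/n}\le e^{-2n}$. The expectation is therefore at most $2s+ne^{-2n}\le 4n/\sqrt K+3$.
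\end{proof}

\section{Impossibility Results}

A \emph{cyclic profile} arranges all agents in one cycle and lets each accept only the good of her successor. An IR mechanism then has two possible outcomes. Either everyone receives her favorite good, which is the only Pareto optimal matching, or nobody trades.

\begin{theorem}\label{thm:zero}
Every deep network with $n$ agents has a cyclic profile with the following property. For every universally IC and IR mechanism on a population of at least $\Lambda\ge n$ people, there is a naming under which the probability of trade is at most $2(n^2/\Lambda)^{1/4}$. If the population is infinite and the mechanism is anonymous, this probability is zero.
\end{theorem}

The theorem applies even to networks where, when the others are truthful, no agent can exclude anyone. A ring consisting of the organizer and at least six agents is an example.

\begin{theorem}\label{thm:exp}
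Suppose that a network with $n$ agents contains $k$ agents at distance at least $7$ from each other and from $o$. Then it has a cyclic profile with the following property. For every IR mechanism that is IC in expectation on a population of at least $4n$ people, there is a naming under which the probability of trade is at most $(3/4)^k$.
\end{theorem}

If some agent is at distance $d$ from $o$, a shortest path to her gives $k=\lfloor d/7\rfloor$. If all degrees are at most $\Delta\ge2$, a ball of radius $6$ has at most $\Delta^7$ vertices, so a greedy choice gives $k\ge n/\Delta^7-1$.

\begin{theorem}\label{thm:random}
Consider the $K$-random market on the line $o,1,2,\dots,n$, and let the population be sufficiently large in terms of $n$. For every universally IC and IR mechanism, there is a naming, chosen before the preferences are drawn, under which the expected number of agents who trade is at most $e^{4K}/4$.
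\end{theorem}

For fixed $K$ this bound does not grow with $n$. For $K=\frac15\ln n$ it is $n^{4/5}/4$, whereas $(1-o(1))n$ agents trade under TTC by Proposition~\ref{prop:ttc}.

\subsection{Four Copies of a Market}

The three theorems come from one configuration. Fix a market and a set of \emph{active} agents who accept only goods of active agents. By IR, active agents exchange only among themselves. A \emph{trading cycle} is a cycle of distinct active agents in which each accepts the good of the next. An active agent is \emph{essential} if she lies on every trading cycle. In this subsection, \emph{trade} means that some active agent trades.

\begin{Def}[Trap]
A \emph{trap} consists of a set $X$ of agents and an agent $u\notin X$. The set $X$ is partitioned into a set $A$, an agent $v$ and a nonempty sequence $B=(b_1,\dots,b_q)$, and the following hold.
\begin{itemize}
\item[(T1)] The agents $u,v,b_1,\dots,b_q$ are essential. Every vertex outside $X$ with a neighbor in $X$ is an essential agent. In particular, $o$ has no neighbor in $X$.
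\item[(T2)] Agent $u$ accepts only goods from $A$, and active agents in $A$ accept only goods from $A\cup\{v\}$. Agent $v$ accepts exactly $g_{b_1}$, and $b_s$ accepts exactly $g_{b_{s+1}}$ for $s<q$. All other active agents, including $b_q$, accept only goods from outside $X$.
\item[(T3)] Every trading cycle contains an agent $a\in A$ such that every path in the network from $a$ to $v$, or from $a$ to a vertex outside $X$, meets $B$.
\end{itemize}
\end{Def}

The example in the introduction has the trap $u=1$, $A=\{4\}$, $v=2$, $B=(3)$.

Given a trap in a market with network $G$, we build a larger network $W$. Keep the vertices outside $X$. Take four copies $A_0,\dots,A_3$ of $A$, three copies $v,v_2,v_3$ of $v$, and two copies $B,B'$ of $B$. Together with the vertices outside $X$, they form four copies $G_0,\dots,G_3$ of $G$, as in Table~\ref{tab}. The network $W$ is the union of these four graphs.

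\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}
\hline
Copy & Its copy of $X$\\ \hline
$G_0$ & $A_0,\ v,\ B$\\
$G_1$ & $A_1,\ v,\ B'$\\
$G_2$ & $A_2,\ v_2,\ B$\\
$G_3$ & $A_3,\ v_3,\ B'$\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|c|}
\hline
Profile & List of $u$ & List of $v$\\ \hline
$P$ & $A_1\succ A_2\succ A_0$ & $B\succ B'$\\
$P'$ & $A_1\succ A_2\succ A_0$ & $B$\\
$P''$ & $A_1\succ A_3$ & $B$\\ \hline
\end{tabular}
\caption{The four copies and the three profiles on $W$.}\label{tab}
\end{table}

Each agent other than $u$ and $v$ ranks the goods of the copies $G_k$ that contain her in the original order. She breaks ties between copies of one good arbitrarily and puts all remaining goods last. The preferences of $u$ and $v$ vary and are given by lists. Listing $A_k$ means that $u$ accepts the copies in $A_k$ of her originally acceptable goods, as one block in their original order. Listing $B$ or $B'$ means that $v$ accepts the good of its first agent. Nothing else is acceptable to them. When $u$ lists only $A_k$, she ranks all goods of $G_k$ in the original order. So does $v$ for $G_0$ when she lists only $B$, and for $G_1$ when she lists only $B'$. Copies of active agents are active.

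\begin{lemma}\label{lem:four}
Fix a naming of $W$ and an IR mechanism that is IC in expectation. Let $x_k$ be the probability of trade in the copy of the original market on $G_k$ alone. Let $t(P),t(P'),t(P'')$ be the probabilities of trade on $W$ at the profiles of Table~\ref{tab}. Then
\[
t(P)+t(P')+t(P'')\ \ge\ x_0+x_1+x_2+x_3 .
\]
\end{lemma}

\begin{proof}
A trading cycle in $W$ projects to a closed walk of acceptances in the original market. This walk splits into trading cycles, each of which contains $u$. Since $u$ has only one copy, the walk is a single trading cycle. Hence every trading cycle in $W$ contains all essential agents outside $X$, and at most one trading cycle is carried out. By (T2), its passage from $u$ through the copied agents has one of the forms
\[
(A_0\text{ or }A_1)\to v\to(B\text{ or }B'),\qquad A_2\to v_2\to B,\qquad A_3\to v_3\to B'.
\]
In particular, the agents of $B$ trade together or not at all, and so do those of $B'$. We write $[A_k]$ for the event that $u$ receives a good from $A_k$. Unless stated otherwise, agents invite all their neighbors in $W$. We need two facts.

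\smallskip
\emph{Fact 1. Suppose that $u$ lists only $A_k$, and that $v$ lists only $B$ if $k=0$ and only $B'$ if $k=1$. If every agent of $G_k$ invites either all her neighbors or exactly her neighbors in $G_k$, then trade has probability at least $x_k$.}

If they all invite only their neighbors in $G_k$, the mechanism sees the market on $G_k$, and the probability is $x_k$. Under the stated lists, every trading cycle lies in $G_k$. By (T1), it contains every agent of $G_k$ who has further neighbors in $W$. Let the required agents switch to inviting everyone, one at a time. By IC, a switch does not lower the probability that the switching agent trades, and this is the probability of trade.

\smallskip
\emph{Fact 2. If the agents of $B$ invite only their neighbors in $G_0$, then $[A_2]$ is impossible. If the agents of $B'$ invite only their neighbors in $G_3$, then $[A_1]$ is impossible.}

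A trading cycle through $A_2$ contains the copy of an agent $a$ as in (T3). On a chain of invitations from $o$ to this copy, consider the last vertex outside $A_2$. By (T3) it belongs to $B$. But the agents of $B$ invite nobody in $A_2$, so the copy of $a$ is absent. The second statement is proved in the same way.

\smallskip
Let $y$ be the probability that $v$ receives her favorite good, the one from $B$, at $P$. By IC for $v$, this probability is also $y$ at $P'$. Let $h$ be the probability of $[A_1]$ at $P'$. By IC for $u$, it is also $h$ at $P''$. We now bound the probability of trade at each profile.

\smallskip
\emph{Profile $P$.} If $u$ lists only $A_1$ and $v$ lists only $B'$, then $v$ trades with probability at least $x_1$ by Fact~1. By IC for $v$, this remains true when she lists $B\succ B'$. Whenever $v$ trades, so does $u$. Thus IC for $u$ gives $\Pr_P[A_1]\ge x_1$.

Next let the agents of $B$ invite only their neighbors in $G_0$, and let $v$ list only $B$. If $u$ lists only $A_0$, she trades with probability at least $x_0$ by Fact~1. By IC, the same holds when she lists $A_1\succ A_2\succ A_0$. By Fact~2, agent $v$ then receives her favorite good whenever $u$ trades. By IC for $v$, she still receives it with probability at least $x_0$ when she lists $B\succ B'$. So $B$ trades with probability at least $x_0$. Now let the agents of $B$ switch to inviting everyone, one at a time. They trade together, so IC preserves this bound, and we arrive at $P$. Since $B$ trades only if $v$ receives her favorite good or $[A_2]$ occurs, we have $\Pr_P[A_2]\ge x_0-y$. Therefore
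\begin{equation}\label{e1}
t(P)\ge x_1+x_0-y.
\end{equation}

\emph{Profile $P'$.} By Fact~1 for $k=2$ and IC for $u$, we have $\Pr_{P'}[A_1]+\Pr_{P'}[A_2]\ge x_2$. Agent $v$ trades exactly when $[A_0]$ or $[A_1]$ occurs, so $\Pr_{P'}[A_0]=y-h$. Therefore
\begin{equation}\label{e2}
t(P')\ge x_2+y-h.
\end{equation}

\emph{Profile $P''$.} Let $v$ list only $B$, and let the agents of $B'$ invite only their neighbors in $G_3$. By Fact~1 for $k=3$ and IC, agent $u$ trades with probability at least $x_3$ when she lists $A_1\succ A_3$. By Fact~2 she trades through $A_3$, so $B'$ trades with probability at least $x_3$. This bound is preserved when the agents of $B'$ switch to inviting everyone, one at a time, and we arrive at $P''$. There $B'$ can trade only through $A_3$, so $\Pr_{P''}[A_3]\ge x_3$. Therefore
\begin{equation}\label{e3}
t(P'')\ge h+x_3.
\end{equation}
Adding \eqref{e1}, \eqref{e2} and \eqref{e3} proves the lemma.
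\end{proof}

The left side of the inequality is at most $3$, so a deterministic mechanism cannot trade in all four copies. It may still trade for a few special namings. The next lemma shows that these are rare.

\begin{lemma}\label{lem:rare}
Let a market with $n$ agents have a trap, and draw its naming uniformly from a set of $\Lambda\ge n$ people. Under a universally IC and IR mechanism, trade has probability at most $2(n^2/\Lambda)^{1/4}$.
\end{lemma}

\begin{proof}
By averaging, we may assume that the mechanism is deterministic. We may also assume $\Lambda>16n^2$, since otherwise the bound is trivial. Give the at most $4n$ positions of $W$ independent uniform names. Let $I_k$ be the indicator that the names in $G_k$ are distinct and that trade occurs in the market on $G_k$ alone. All four indicators have the same mean $\gamma$. By Lemma~\ref{lem:four}, their product is zero when all names in $W$ are distinct. Hence
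\[
\mathbb E[I_0I_1I_2I_3]\le \binom{4n}{2}\Big/\Lambda\le 8n^2/\Lambda .
\]

Condition on the names outside $X$. Let $F(\alpha,\beta)$ be the conditional mean of $I_0$ when $v$ has name $\alpha$ and $B$ has the tuple of names $\beta$. Put $f(\beta)=\mathbb E_\alpha F(\alpha,\beta)$. By Table~\ref{tab} and two applications of the Cauchy--Schwarz inequality, the conditional mean of the product is
\[
\mathbb E_\alpha\Big[\big(\mathbb E_\beta[F(\alpha,\beta)f(\beta)]\big)^2\Big]
\ \ge\ \big(\mathbb E_\beta[f(\beta)^2]\big)^2
\ \ge\ \big(\mathbb E_\beta f(\beta)\big)^4 .
\]
Averaging over the names outside $X$ and using Jensen's inequality gives $\gamma^4\le 8n^2/\Lambda$. The names in $G_0$ are distinct with probability at least $1-n^2/(2\Lambda)\ge31/32$. Conditioning on this event gives the bound, because $\frac{32}{31}\cdot8^{1/4}<2$.
\end{proof}

\subsection{Cyclic Profiles}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
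Let $a$ and $v$ be distinct non-adjacent agents at distance at least three and at least two from $o$, respectively. Let $B$ consist of the neighbors of $a$ in any order, and put $A=\{a\}$ and $X=\{a,v\}\cup B$. Every member of $X$ is at distance at least two from $o$. Let $u$ be a neighbor of $o$, and take the cyclic profile
\[
u\to a\to v\to B\to(\text{all other agents})\to u .
\]
Let all agents be active. They are all essential, and (T1)--(T3) hold. By Lemma~\ref{lem:rare}, the bound holds on average over namings, and hence for some naming. For an anonymous mechanism the probability is the same for all namings, so in an infinite population we may let $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $a_1,\dots,a_k$ be the given agents. The balls of radius $3$ around them are disjoint and do not contain $o$. Let $B^i$ consist of the neighbors of $a_i$. Choose $v^i$ and $u^i$ at distance $2$ and $3$ from $a_i$, on a shortest path to $o$. Take a cyclic profile that contains all the sequences
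\[
u^i\to a_i\to v^i\to B^i ,\qquad i=1,\dots,k .
\]
With all agents active, this market $M_0$ has $k$ traps, with sets $X^i=\{a_i,v^i\}\cup B^i$. The $i$th ball contains $X^i$, all its neighbors, and $u^i$.

Fix $4n$ people. For a market $M$ with at most $4n$ agents, let $\bar t(M)$ be the probability of trade under a uniform naming by these people. We construct markets $M_1,\dots,M_k$ such that traps $i+1,\dots,k$ survive in $M_i$ and
\[
\bar t(M_i)\ge\tfrac43\,\bar t(M_{i-1}).
\]
Apply the construction of Table~\ref{tab} to trap $i$ of $M_{i-1}$. The sets $X^j$ are disjoint, so each original agent is replaced at most once, by at most four copies. The new network therefore has at most $4n$ agents. A uniform naming of it restricts to a uniform naming of each of its four copies. Averaging Lemma~\ref{lem:four} shows that one of the three profiles has $\bar t\ge\frac43\bar t(M_{i-1})$. Let $M_i$ be that market.

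Now let $j>i$. The construction does not change the edges at $X^j$, or the goods accepted by $u^j$ and by the agents of $X^j$. It makes no further agent accept a good from $X^j$. Essential agents outside $X^i$ remain essential, as shown at the start of the proof of Lemma~\ref{lem:four}. In particular $a_j$ is essential and her neighbors are still $B^j$. So trap $j$ survives.

Finally, $1\ge\bar t(M_k)\ge(4/3)^k\,\bar t(M_0)$, and some naming of $M_0$ does no better than the average.
\end{proof}

\subsection{Random Markets}

In a random market an agent may accept several goods, and a mechanism may react to every detail of the reported rankings. We first reduce the problem to single cycles. An agent \emph{shortens} her preference to an acceptable good $g$ by ranking $g$ first, her own good second, and the other goods in their previous order.

\begin{lemma}\label{lem:short}
Fix a named market and an IR mechanism that is IC in expectation. For a cycle $C$ in which each agent accepts the good of the next, let $x(C)$ be the probability that $C$ is carried out after its members shorten their preferences to these goods. Then, in the original market, every agent $j$ trades with probability at most $\sum_{C\ni j}x(C)$.
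\end{lemma}

\begin{proof}
By IC, shortening to $g$ does not lower an agent's probability of receiving $g$. So the probability that $j$ trades is at most the sum, over the goods $g_\ell$ that she accepts, of the probability that she trades after shortening to $g_\ell$.

We expand each term backwards. Suppose that we have a path $j_s\to\dots\to j_0=j\to\ell$ in which the distinct agents $j_0,\dots,j_s$ have shortened their preferences to the next good, and that the term is the probability that $j_s$ trades. If $j_s=\ell$, the path is a cycle $C$, and by IR the term equals $x(C)$. Otherwise none of $j_0,\dots,j_s$ accepts $g_{j_s}$. Whenever $j_s$ trades, her good therefore goes to a new agent $j_{s+1}$ who accepts it in the original market. The term is at most the sum, over these agents, of the probability that $j_{s+1}$ trades after she also shortens to $g_{j_s}$. The expansion ends within $n$ steps and produces each cycle through $j$ at most once.
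\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Write a cycle of length $L\ge2$ as $u\to w_1\to\dots\to w_{L-1}\to u$, where $u$ is its member closest to $o$. Call it \emph{bad} if there are indices $i<j<k$ with $w_j<w_k<w_i$, and \emph{good} otherwise.

Suppose that the members of a bad cycle $C$ accept only the goods of their successors, and let them be the active agents. Put $X=\{u+1,\dots,n\}$, $v=w_j$ and $B=(w_{j+1},\dots,w_{L-1})$, and let $A$ be the rest of $X$. The only vertex outside $X$ with a neighbor in $X$ is $u$, so (T1) holds. Condition (T2) follows from the order of the cycle. Agent $w_k\in B$ separates $w_i\in A$ from $v$ and from all vertices outside $X$, so (T3) holds. By Lemma~\ref{lem:rare}, whatever the other agents' preferences are, the mean of $x(C)$ over uniform namings by $\Lambda$ people is at most $\delta=2(n^2/\Lambda)^{1/4}$.

Good cycles on a fixed set of $L$ agents correspond to permutations of $L-1$ elements that avoid the pattern $312$. Their number is the Catalan number $\frac1L\binom{2L-2}{L-1}\le 4^{L-1}/L$ \citep[Section~2.2.1]{knuth}. The members of a given cycle all accept their successors' goods with probability $(K/n)^L$. The lengths of all cycles on the $n$ agents add up to at most $n^{n+1}$.

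Sum Lemma~\ref{lem:short} over all agents, using $x(C)\le1$ for good cycles. Under a uniform naming, drawn independently of the preferences, the expected number of agents who trade is at most
\[
\sum_{L=2}^n\binom nL\Big(\frac Kn\Big)^L4^{L-1}+n^{n+1}\delta
\ \le\ \frac{e^{4K}-1}{4}+n^{n+1}\delta .
\]
For $\Lambda$ sufficiently large in terms of $n$, the last term is at most $1/4$. Some naming does no better than the average.
\end{proof}

\section{The Guess-and-Invite (GI) Mechanism}

We now show that Theorem~\ref{thm:zero} cannot be extended to any other network. Fix a shallow network $G$ with positions $1,\dots,n$. The \emph{level} of a position is its distance from $o$. Since $G$ is shallow, all levels are at most $3$, and each position of level $3$ is adjacent to all other positions of levels $2$ and $3$. We design a mechanism that is universally IC on all networks and has a positive guarantee on $G$.

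\subsection{A Starter}

Suppose first that $G$ contains only friends and friends' friends of the organizer. We can guess a matching of the positions, guess a position for every person, and try to carry out the guessed cycles. Only the invitations made by the organizer's friends are needed. Such a friend may invite several people with the same guessed position. If we selected one of them arbitrarily, she could gain by hiding that person. We therefore keep all of them and let the agents along the cycle choose. A friend of the organizer belongs to every realization of her guessed cycle, so inviting more people only gives her more options.

With a third level, an invitation could help a realization that leaves out the inviter. We prevent this by requiring, where necessary, that a third-level agent be invited by an agent next to her on the cycle.

\subsection{The Mechanism}

\begin{framed}
\noindent\textbf{Guess-and-Invite (GI) Mechanism for $G$}
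\begin{enumerate}
\item Draw a uniform permutation $\sigma$ of the positions. Independently, give every person a uniform \emph{label} in $\{1,\dots,n\}$ and a uniform priority in $[0,1]$. The level of a person is the level of her label.
\item For each label of level $1$, its \emph{candidate} is the neighbor of $o$ of highest priority with that label, if there is one. An agent of level $s\in\{2,3\}$ is a candidate if a candidate of level $s-1$ invites her.
\item Treat each cycle $C$ of $\sigma$ of length at least two as follows.
\begin{enumerate}
\item The \emph{pivot labels} are the labels of level $1$ in $C$. If there are none, the only pivot label is the smallest label of minimum level in $C$. For each pivot label, its candidate of highest priority is a \emph{pivot}. If a pivot label has no candidate, abandon $C$.
\item A \emph{segment} is the possibly empty sequence of labels between a pivot label and the next one on $C$. (With one pivot label, the next one is the same label.) A \emph{route} for a segment chooses one agent for each of its labels so that, from the first pivot to the next, each agent accepts the following agent's good. If the segment has no label of level $2$, all chosen agents must be candidates. Otherwise, the chosen agents of level $2$ must be candidates, and each chosen agent of level $3$ must be invited by the chosen agent next to her in the direction of the segment's first label of level $2$.
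\item If some segment has no route, abandon $C$. Otherwise, in each segment, the first pivot takes her favorite good among those that begin a route. Its owner takes her favorite good among those that continue it to a route, and so on until the next pivot's good is taken.
\end{enumerate}
\item All other agents keep their goods.
\end{enumerate}
\end{framed}

Every agent on a route is a candidate or is reached from one by invitations. So the mechanism uses only present agents. Different cycles of $\sigma$ use different labels, so the result is a matching.

For example, let $G$ be the line $o,1,2,3$, and let $\sigma$ be the cycle $1\to3\to2\to1$. Suppose that the pivot invites two agents $b,b'$ with label $2$, and that only $b$ invites an agent $c$ with label $3$. The pivot can obtain $g_c$ through $c$ and $b$, if they accept the required goods. She cannot obtain it through $c$ and $b'$, even if $c$ prefers the good of $b'$. Thus inviting $c$ cannot displace $b$.

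\section{Properties of GI}

\begin{theorem}\label{thm:ic}
GI is IR and universally IC.
\end{theorem}

\begin{proof}
Routes use only acceptable goods, so GI is IR. For IC, fix the random draws and the reports of everyone except an agent $j$. Her outcome is decided in the cycle $C$ of $\sigma$ that contains her label. Pivots of level $1$ depend on no reports. Any other pivot of $C$ depends only on reports of agents of lower level, whose labels are not in $C$. Hence $j$ cannot change the pivots of $C$. If she has a pivot label but is not a pivot, she never trades.

By IR, it suffices to consider a deviation that gives $j$ a good $g$ that she truly accepts. Every segment then has a route. More invitations never destroy a route, and $j$'s preference matters only in the segment in which she takes a good. So all routes selected under the deviation are also routes when she is truthful, and $C$ is not abandoned.

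If $j$ is a pivot, then $g$ begins a route when she is truthful. She therefore receives a good at least as good as $g$.

Otherwise, let $Q$ and $Q'$ be the routes selected in her segment under the truthful report and the deviation, respectively. The routes of this segment that avoid $j$ do not depend on her report. Indeed, if the segment has no label of level $2$, then $j$ has level $3$ and does not affect who is a candidate. If it has such a label, the conditions on a route involve only the reports of its own agents and of candidates of level $1$.

Suppose that $Q$ avoids $j$. Then $Q$ and $Q'$ are routes under both reports. They first diverge at the choice of an agent other than $j$, who would have to prefer each of the two goods to the other. This is impossible, so $Q$ contains $j$. Every condition on a route concerns one agent or two consecutive agents. Following $Q$ up to $j$ and then $Q'$ therefore gives a route under the truthful report. Thus $g$ is among $j$'s options when she chooses, and the deviation does not help her.
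\end{proof}

\begin{theorem}\label{thm:po}
On the shallow network $G$, for every naming and every preference profile, GI outputs a Pareto optimal matching with probability at least $n^{-2n}$.
\end{theorem}

\begin{proof}
With probability $n^{-n}/n!\ge n^{-2n}$, every agent's label is her position and $\sigma$ is the TTC matching. In this event every agent is a candidate, because she is invited by a neighbor on the previous level. Since $G$ is shallow, an agent of level $3$ is invited by every other agent of level $2$ or $3$. Each agent who trades under TTC accepts the good that it gives her. So every segment has exactly one route, and GI outputs the TTC matching.
\end{proof}

Theorems~\ref{thm:zero}, \ref{thm:ic} and \ref{thm:po} give the characterization.

\begin{corollary}\label{cor:main}
Let the population be infinite and let $G$ be a network. There is a universally IC and IR mechanism whose probability of Pareto optimality on $G$ is bounded away from zero, over all namings and preference profiles, if and only if $G$ is shallow.
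\end{corollary}

\section{Conclusions and Future Work}

We have measured how much of Pareto optimality randomization can recover in an individually rational barter exchange with invitations. With universal IC and an infinite population, a positive guarantee is possible exactly on shallow networks, which reach barely beyond friends' friends. With IC in expectation and a population four times the size of the market, the guarantee is exponentially small on networks of bounded degree. The guarantee of GI is very small, and its purpose is to show that the characterization is exact.

Three questions remain. First, we do not know whether IC in expectation permits a positive guarantee on every fixed network. Second, the network $W$ contains cycles even when the original market is a line, so our bounds do not cover mechanisms that are required to be IC only on trees. Third, Theorem~\ref{thm:random} is informative only up to about $K=\frac14\ln n$. It would be interesting to find how many goods each agent on a line must accept before invitation incentives allow a constant fraction of the agents to trade.

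\begin{thebibliography}{99}

\bibitem[Alon et~al.(1995)]{ayz}
Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. \emph{Journal of the ACM} 42(4): 844--856.

\bibitem[Ashlagi et~al.(2015)]{ashlagi}
Ashlagi, I.; Fischer, F.; Kash, I.~A.; and Procaccia, A.~D. 2015. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. \emph{Games and Economic Behavior} 91: 284--296.

\bibitem[Kawasaki et~al.(2021)]{kawasaki}
Kawasaki, T.; Wada, R.; Todo, T.; and Yokoo, M. 2021. Mechanism design for housing markets over social networks. In \emph{Proceedings of AAMAS}, 692--700.

\bibitem[Knuth(1968)]{knuth}
Knuth, D.~E. 1968. \emph{The Art of Computer Programming, Volume 1: Fundamental Algorithms}. Addison-Wesley.

\bibitem[Li et~al.(2017)]{li}
Li, B.; Hao, D.; Zhao, D.; and Zhou, T. 2017. Mechanism design in social networks. In \emph{Proceedings of AAAI}.

\bibitem[Ma(1994)]{ma}
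Ma, J. 1994. Strategy-proofness and the strict core in a market with indivisibilities. \emph{International Journal of Game Theory} 23(1): 75--83.

\bibitem[Roth(1982)]{roth}
Roth, A.~E. 1982. Incentive compatibility in a market with indivisible goods. \emph{Economics Letters} 9(2): 127--132.

\bibitem[Shapley and Scarf(1974)]{ss}
Shapley, L.; and Scarf, H. 1974. On cores and indivisibility. \emph{Journal of Mathematical Economics} 1(1): 23--37.

\bibitem[Song et~al.(2025)]{song}
Song, X.; Yang, T.; and Zhao, D. 2025. Housing market on networks. In \emph{Proceedings of AAMAS}. arXiv:2303.09759.

\bibitem[Yang et~al.(2022)]{yang}
Yang, T.; Zhai, Y.; Zhao, D.; Song, X.; and Li, M. 2022. Truthful and stable one-sided matching on networks. arXiv:2201.05787.

\bibitem[Zhang and Tang(2023)]{zhang}
Zhang, Y.; and Tang, P. 2023. A strategy-proof mechanism for networked housing markets. arXiv:2303.10832.

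\bibitem[Zheng et~al.(2020)]{zheng}
Zheng, Y.; Yang, T.; Zhang, W.; and Zhao, D. 2020. Barter exchange via friends' friends. arXiv:2010.04933.

\end{thebibliography}
\end{document}
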